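\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\RG}{\textsc{RegularGcc}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\blue}{\mathrm{blue}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Mult}{\mathsf{Mult}}
\newcommand{\Gap}{\mathsf{Gap}}

\begin{document}
\sloppy

\title{No Dichotomy for the \RG{} Matrix Constraint with Full Domains and Binary Counts, Unless P = NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \RG{} constraint asks for a matrix whose rows are accepted by a finite automaton and whose columns respect bounds on how often each value occurs. We ask which automata make it tractable when every variable has its full domain, and the number of rows and the bounds are written in binary. Assuming $\mathrm{P}\neq\mathrm{NP}$, we prove that there is no dichotomy: for some fixed automaton, propagation is neither polynomial nor NP-hard, and fixed automata realise infinitely many degrees of complexity. Under the same assumption, it is undecidable whether an automaton is tractable, and the tractable automata cannot even be enumerated. Both results hold with just 2 values, and with lower bounds on one value as the only column constraints. The proofs build automata in which double counting evaluates polynomials. A hard problem then survives on an arithmetically defined set of matrix widths, and all other widths are easy.
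\end{abstract}

\section{Introduction}

In a roster, each row must obey the shift rules and each column must meet the demand of one period. The \RG{} matrix constraint captures this with an automaton on the rows and cardinality bounds on the columns \cite{BCFP,HNW}. De Haan, Narodytska and Walsh \cite{HNW} proved it NP-hard for several simple kinds of rule, and identified fixed parameter tractable cases. Further easy and hard cases are known for related rostering models \cite{BQB,Smet}. Such case studies suggest looking for a complete list of the automata that make the constraint tractable. There are good precedents. Every finite constraint language is either polynomial or NP-complete \cite{Bulatov,Zhuk}, also in the presence of a global cardinality constraint \cite{BM}, and the classification programme has been taken up for constraint languages given by automata \cite{BGKW}. Regular languages have been completely classified for simple path queries \cite{BBG}, and a dichotomy has been conjectured for constrained topological sorting \cite{AP}.

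We consider rosters for interchangeable staff. As in the model used for the experiments of \cite{HNW}, all rows share one automaton and all variables have their full domain. An instance then consists of the number of rows and the column bounds, which we write in binary. (In unary, every fixed automaton is tractable. The hardness results for fixed automata in \cite{HNW} restrict the domains of individual cells, and we make no claim about that model.) We prove that, unless $\mathrm{P}=\mathrm{NP}$, the hoped-for classification does not exist. The tractable automata are not recursively enumerable (Theorem~\ref{thm:undec}), and there are automata that are neither tractable nor NP-hard (Theorem~\ref{thm:main}). We know of no earlier result of either kind for a matrix constraint with a fixed automaton.

Intermediate problems are usually made by Ladner's method, which empties an NP-complete problem on long stretches of input lengths \cite{Ladner,Schoening}. The non-dichotomies of Bodirsky and Grohe \cite{BG} for constraint satisfaction have an infinite structure, or an infinite class of structures, in which to store such a construction. We have only a finite automaton, and the lengths of the words it accepts form an ultimately periodic set. Nor can we make the unwanted widths unsatisfiable, since any stack of accepted rows solves some instance. We therefore work in the opposite direction. On the unwanted widths, rows that obey the hard rules can be traded for rows that are exempt from them, without changing any column count. Double counting, which \cite{BCFP,HNW} use to derive necessary conditions, determines when this trade is possible. The main difficulty is that the trading mechanism must itself be tractable under all column bounds.

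\section{Some arithmetic by double counting}\label{sec:construction}

We first fix the problem. Let $\A$ be a DFA over a set of values $V$. An instance of $\RG(\A)$ consists of a number $R\geq 1$ and, for each of $C$ columns and each value, a lower and an upper bound. All numbers are in binary. A \emph{solution} is an $R\times C$ matrix whose rows are accepted by $\A$ and whose column counts lie within the bounds. The question is whether there is a solution.

Solutions correspond to integer flows of value $R$ through the unfolded automaton \cite{CGR}, subject to the bounds. This is an integer program with $O(C)$ variables, so the problem is in NP. An integer program with $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its size \cite{Kannan,Lenstra}. A value has support in a column iff the instance stays satisfiable when its lower bound is raised to at least $1$. Hence enforcing domain consistency, with one domain reported per column, is equivalent to $\RG(\A)$ under polynomial Turing reductions.

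We may use any finite $V$ in our constructions. Indeed, replace the $i$th value by the block of $|V|$ bits whose only $1$ is in position $i$. The count of a value becomes the number of $1$'s in a column, and we obtain a many-one equivalent problem with just 2 values. As every block contains exactly one $1$, exact counts can then be imposed using only lower bounds on the value $1$.

Our automata are built from arithmetic tests. A \emph{$b$-interval} of a word $\zeta\in\{a,b\}^n$ is a pair $(p,q)$ with $0\le p\le q\le n$ such that positions $p+1,\dots,q$ of $\zeta$ all hold $b$. Let
\[ e(\zeta)=\max\{q-2p \mid (p,q)\text{ is a $b$-interval of }\zeta\}, \]
so that $0\le e(\zeta)\le n$. A \emph{test} $T$ consists of polynomials $F,G,H_1,\dots,H_k$ in $n,z_1,\dots,z_k$ with coefficients in $\mathbb N$, where $k\ge1$. Let $\bar\zeta=(\zeta_1,\dots,\zeta_k)$ be a tuple of words in $\{a,b\}^n$, and let $z_i$ be the number of $a$'s in $\zeta_i$. The tuple \emph{passes} $T$ if
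\begin{equation}\label{eq:test}
F+\sum_{i=1}^k H_i\, e(\zeta_i)\ \le\ G,
\end{equation}
and \emph{fails} otherwise. A number $n\ge1$ is \emph{certified} if some tuple of words of length $n$ passes. We will construct a DFA $\A_T$ that is hard at certified $n$ and easy at all other $n$. Constants and polynomial bounds may depend on $T$.

\subsubsection*{From tests to programs.}
A \emph{program} has a finite set $U$ of registers and a list of instructions. For a given $\bar\zeta$, a \emph{run} is a vector $x\in\mathbb N^U$ that satisfies all instructions. There are three kinds, where $I,J\subseteq U$ and $u,v,w$ are distinct registers.
\begin{itemize}
\item $\Sum(I,J)$ says that $\sum_{u\in I}x_u=\sum_{u\in J}x_u$.
\item $\Mult_i(u,v,w)$ says that $x_v=z_ix_u$ and $x_w=(n-z_i)x_u$.
\item $\Gap_i(u,v,w)$ says that there is a list of $x_u$ $b$-intervals $(p,q)$ of $\zeta_i$, repetitions allowed, with $x_v=\sum p$ and $x_w=\sum(q-p)$.
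\end{itemize}

The program of $T$ starts from a register $o$. Using $\Sum$ and $\Mult$ with fresh output registers, we can produce zero, copy, add, multiply by $z_i$, and multiply by $n=z_1+(n-z_1)$. In this way we create fresh registers $u_F,u_G,u_1,\dots,u_k$ that are forced to hold $Fx_o,Gx_o,H_1x_o,\dots,H_kx_o$. For each $i$ we add one instruction $\Gap_i(u_i,v_i,w_i)$ with fresh $v_i,w_i$. With one more fresh register $s$ we add the $\Sum$ instruction
\begin{equation}\label{eq:final}
x_{u_F}+\sum_i x_{w_i}\ =\ x_{u_G}+x_o+x_s+\sum_i x_{v_i}.
\end{equation}
Finally we add $\Sum(\{u\},\{u\})$ for every register $u$. These instructions do not restrict runs, but they will have a role in the automaton.

\begin{lemma}\label{lem:runs}
If $\bar\zeta$ passes, the only run is $x=0$. If $\bar\zeta$ fails, there is a run with $1\le\sum_u x_u\le K(n)$, where $K$ is a polynomial that depends only on $T$.
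\end{lemma}
\myproof
Every run has $x_{w_i}-x_{v_i}\le e(\zeta_i)H_ix_o$. So (\ref{eq:final}) gives
\begin{equation}\label{eq:slack}
x_o+x_s\ \le\ \Bigl(F-G+\sum_iH_i\,e(\zeta_i)\Bigr)x_o .
\end{equation}
If $\bar\zeta$ passes, then $x_o=x_s=0$, and the instructions force all other registers to be $0$. If $\bar\zeta$ fails, the bracket is at least $1$. Set $x_o=1$, and in $\Gap_i$ use only intervals that attain $e(\zeta_i)$. Choose $x_s\ge0$ so that (\ref{eq:slack}) is an equality. This is a run. Its entries are polynomially bounded because $z_i,p,q\le n$.
\myqed

\subsubsection*{From programs to automata.}
A word accepted by $\A_T$ consists of a \emph{header} of fixed length followed by $n\ge1$ \emph{slices} of fixed length. Instances with any other number of columns have no solution and are ignored from now on. Each slice has one cell for each of a fixed set of \emph{tracks}, so a row writes a word of length $n$ on every track. The header and the tracks form the \emph{control part} of a row. The remaining cells of the slices form its \emph{data part}.

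Each row has a \emph{type} in $\{\red,\blue\}\times(U\cup\{*\})$, whose two components we call its colour and its name. Rows named $*$ are \emph{ordinary}, and the others are \emph{auxiliary}. A word is accepted if it obeys the following rules for some type.

\emph{Header.} In the first cell, red rows write $1$ and blue rows write $0$. There is one more cell for each instruction $\Sum(I,J)$. In it, a red row writes $0$ if its name is in $I$, and $1$ otherwise. A blue row writes $1$ if its name is in $J$, and $0$ otherwise. The header thus determines the type.

\emph{Tracks.} Each $\Mult$ instruction has one track and each $\Gap$ instruction has two. They hold the \emph{letters} $a,b$ and the \emph{blank} $\bot$, as specified in Table~\ref{tab:tracks}. An ordinary red row chooses one tuple $\bar\zeta$ and uses it on all tracks. For $\Gap_i(u,v,w)$, a row of type $(\red,u)$ chooses any $0\le p\le q\le n$ and uses them on both tracks of that instruction. All other choices are independent.

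\begin{table}[t]
\caption{The words allowed on the tracks of $\Mult_i(u,v,w)$ and $\Gap_i(u,v,w)$. Here $\Gamma=\{a,b\}$, and ``one $a$'' means any word with one $a$ and $n-1$ blanks (likewise ``one $b$'').}
\label{tab:tracks}
\centering\small
\begin{tabular}{|l||c|c|c||c|c|c|}
\hline
Track & $(\red,*)$ & $(\red,u)$ & other red & $(\blue,v)$ & $(\blue,w)$ & other blue\\
\hline
$\Mult_i$ & $\zeta_i$ & $\bot^n$ & $\Gamma^n$ & one $a$ & one $b$ & $\bot^n$\\
$\Gap_i$, first & $b^n$ & $\bot^pb^{n-p}$ & $b^n$ & one $b$ & $\bot^n$ & $\bot^n$\\
$\Gap_i$, second & $\zeta_i$ & $\Gamma^p\bot^{q-p}\Gamma^{n-q}$ & $\Gamma^n$ & $\bot^n$ & one $b$ & $\bot^n$\\
\hline
\end{tabular}
\end{table}

\emph{Data.} Data cells hold $0$ or $1$, and auxiliary rows may fill them arbitrarily. Call a set $S\subseteq\{0,1\}\times\{1,\dots,8\}$ a \emph{shape}. Each slice has 8 \emph{equation cells} and one \emph{label cell} for each shape. For $1\le j<n$, \emph{stage} $j$ consists of slices $j$ and $j+1$. There are the following \emph{patterns} for the data cells of stage $j$.
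\begin{itemize}
\item The zero pattern has no $1$.
\item The pattern $\mathrm{idle}(S)$ has a single $1$, in label cell $S$ of slice $j$.
\item The pattern $\mathrm{active}(S)$ has this $1$, and also a $1$ in equation cell $i$ of slice $j+\varepsilon$ for each $(\varepsilon,i)\in S$.
\end{itemize}
An ordinary red row writes a pattern of its choice on each odd stage, and an ordinary blue row does so on each even stage. Any remaining data cells of these rows hold $0$.

All these rules can be checked with finite memory, so $\A_T$ can be computed from $T$. Note that, once the type is fixed, the control part and the data part are independent.

We call a matrix of $2N$ accepted rows \emph{$\bar\zeta$-balanced} if its control columns have the same counts as those of $N$ ordinary red rows that choose $\bar\zeta$ together with $N$ ordinary blue rows. The next lemma says that such matrices execute the program.

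\begin{lemma}\label{lem:count}
(i) In a $\bar\zeta$-balanced matrix, for every $u\in U$ the types $(\red,u)$ and $(\blue,u)$ occur equally often, say $x_u$ times, and $x$ is a run.
(ii) For every run $x$ there is a $\bar\zeta$-balanced matrix with $2\sum_ux_u$ rows, all of them auxiliary.
\end{lemma}
\myproof
(i) Every header column contains $N$ $1$'s. By the first column there are $N$ red rows. The column of $\Sum(I,J)$ therefore says that there are as many red rows with a name in $I$ as blue rows with a name in $J$. The case $I=J=\{u\}$ shows that $x_u$ is well defined, and then all $\Sum$ instructions follow.

Every track column contains $N$ blanks and $N$ copies of a single letter. So in each such column, the number of red rows that write a blank equals the number of blue rows that write this letter. On the track of $\Mult_i(u,v,w)$ this number is $x_u$ in every column. We count the $a$'s written by blue rows in two ways. By columns there are $z_ix_u$, and by rows there are $x_v$. Counting $b$'s gives $x_w=(n-z_i)x_u$.

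For $\Gap_i(u,v,w)$, list the pairs $(p,q)$ chosen by the $x_u$ rows of type $(\red,u)$. The same double counting gives $x_v=\sum p$ on the first track and $x_w=\sum(q-p)$ on the second. Wherever a red row has a blank on the second track, some blue row writes the letter of $\zeta_i$, and blue rows never write $a$ there. Hence each $(p,q)$ is a $b$-interval of $\zeta_i$.

(ii) Take $x_u$ rows of each of the types $(\red,u)$ and $(\blue,u)$. The header counts are right because $x$ satisfies the $\Sum$ instructions. For each $\Gap$ instruction use the intervals supplied by the run. Wherever a red row writes a letter, let it be the letter that an ordinary red row choosing $\bar\zeta$ would write. On each track, the instruction states that the missing $a$'s and $b$'s are exactly as many as the blue rows that must write one $a$ and one $b$, respectively. Give each of these rows one missing letter.
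\myqed

\section{Intractable cases}\label{sec:hard}

When $n$ is certified, the control columns can exclude all auxiliary rows. The overlapping stages of the two colours then pass numbers along the matrix.

\begin{theorem}\label{thm:hard}
Fix a test $T$. Given a \textsc{SubsetSum} instance $\sigma$, a number $n\ge3|\sigma|$ in unary, and a passing tuple $\bar\zeta$ of length $n$, we can construct in polynomial time an equivalent instance of $\RG(\A_T)$ with $n$ slices and exact counts. Moreover, in time polynomial in $n$ we can decide whether $n$ is certified and, if so, find a passing tuple.
\end{theorem}
\myproof
Let $\sigma$ ask whether some of the numbers $\alpha_1,\dots,\alpha_m$ sum to $t$, and let $M=1+t+\sum_j\alpha_j$. We first expand $\sigma$ into a narrow system of equations over $\mathbb N$, a standard device (compare \cite{CG}). The system is a sequence of steps. Each step has its own variables, and a superscript $-$ refers to the preceding step. For each $\alpha_j$ in turn there is a step
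\[ \beta+\beta'=1,\qquad y=0,\qquad y'=0,\qquad r=r^-+y^- \]
(with $r=0$ if $j=1$). It is followed by one step for each binary digit $\delta$ of $\alpha_j$, most significant first:
\[ \beta=\beta^-,\qquad y=y^-+y'^-+\delta\beta^-,\qquad y'=y,\qquad r=r^-. \]
After these steps $y=\alpha_j\beta$. The last step is the equation $r^-+y^-=t$, and has no new variables. There are at most $3|\sigma|$ steps. The system is solvable iff $\sigma$ is, and all values in a solution are at most $M$.

Now replace every equation $v=E$, where $E$ is a possibly empty sum of variables, by $v+\bar v=M$ and $E+\bar v=M$, with a new variable $\bar v$. Every step then has at most 8 equations, and each of them equates a sum of distinct variables with a constant of at most $M$. Pad with equations $0=0$ to get $n$ steps of 8 equations each. A variable of step $j$ occurs only in steps $j$ and $j+1$. Its shape is the set of $(\varepsilon,i)$ such that it occurs in equation $i$ of step $j+\varepsilon$. We merge any variables with the same step and shape into their sum.

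Let $N=2^{16}M$ and $R=2N$. On the control columns we prescribe the counts of a $\bar\zeta$-balanced matrix. In equation cell $i$ of slice $j$, the number of $1$'s must be the constant of equation $i$ of step $j$. In label cell $S$ of slice $j$ it must be $M$ if step $j$ has a variable of shape $S$, and $0$ otherwise. We claim that this instance has a solution iff the system has one.

$(\Rightarrow)$ By Lemmas~\ref{lem:runs} and~\ref{lem:count}(i), all rows of a solution are ordinary. The label cells allow $\mathrm{active}(S)$ on stage $j$ only if step $j$ has a variable of shape $S$. Let the value of this variable be the number of rows that use $\mathrm{active}(S)$ on stage $j$. The counts in the equation cells say that all equations hold.

$(\Leftarrow)$ Take $N$ ordinary red rows that choose $\bar\zeta$, and $N$ ordinary blue rows. For a variable of step $j$ with shape $S$ and value $\nu\le M$, let $\nu$ rows of the appropriate colour use $\mathrm{active}(S)$ on stage $j$, and let $M-\nu$ use $\mathrm{idle}(S)$. There are $2^{16}$ shapes, so we have enough rows. The remaining rows of that colour use the zero pattern. All counts are met.

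It remains to find a passing tuple. Suppose that $\zeta$ has its $a$'s in positions $t_1<\dots<t_z$, and put $t_0=0$ and $t_{z+1}=n+1$. The $b$-intervals are the pairs with $t_j\le p\le q<t_{j+1}$ for some $j$. Hence $e(\zeta)+1=\max_j(t_{j+1}-2t_j)$, and by induction $t_j\le(2^j-1)(e(\zeta)+1)$. Taking $j=z+1$ gives
\begin{equation}\label{eq:gap}
e(\zeta)+1\ \ge\ E(n,z):=\Bigl\lceil\frac{n+1}{2^{z+1}-1}\Bigr\rceil .
\end{equation}
Equality can be attained for every $0\le z\le n$. Put $a$ in those positions $(2^j-1)E(n,z)$, $1\le j\le z$, that are at most $n$. This word has $e(\zeta)+1\le E(n,z)$. Then change further $b$'s into $a$'s until there are $z$ of them, which cannot increase $e$. Since $H_i\ge0$, it suffices to try these words for each of the $(n+1)^k$ vectors $(z_1,\dots,z_k)$.
\myqed

\section{Tractable cases}\label{sec:easy}

We turn to uncertified $n$, where we must cope with arbitrary column bounds. The reduction above used exponentially many ordinary rows of both colours. The first lemma shows that this is now never necessary.

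\begin{lemma}\label{lem:few}
If $n$ is not certified, every satisfiable instance with $n$ slices has a solution in which one of the colours has fewer than $2^kK(n)$ ordinary rows.
\end{lemma}
\myproof
Take a solution with as few ordinary rows as possible, and suppose that both colours have at least $2^kK(n)$ of them. In one slice, the track cells of an ordinary red row have at most $2^k$ possible contents, so some content occurs in at least $K(n)$ of these rows. We may permute these contents among the ordinary red rows, separately in each slice, without affecting acceptance or counts. So we can assume that $K(n)$ ordinary red rows choose the same tuple $\bar\zeta$.

This tuple fails. By Lemma~\ref{lem:runs} it has a run whose entries sum to some $N$ with $1\le N\le K(n)$. Select $N$ of these red rows and $N$ ordinary blue rows. By Lemma~\ref{lem:count}(ii), we can replace their control parts by $2N$ auxiliary ones with the same column counts. Auxiliary rows allow any data, so we keep the data parts. The result is a solution with fewer ordinary rows, a contradiction.
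\myqed

Next we show that the control columns alone are always tractable. We solve a linear relaxation and search near its solution by dynamic programming, a familiar combination in integer programming (see e.g. \cite{EW}). We need two published results.
\begin{itemize}
\item Let $B$ be an integer matrix with $d$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Bx\le c$ has an integer solution, then every real solution has an integer solution within distance $d\Delta$ in each coordinate \cite{CGST}.
\item A matrix is totally unimodular (TU) iff every subset of its rows can be given signs so that the signed sum has entries in $\{-1,0,1\}$. This is Ghouila-Houri's criterion \cite[Ch.~19]{Schrijver}.
\end{itemize}

\begin{lemma}\label{lem:control}
Given an instance and additional bounds on the number of rows of each type, we can decide in polynomial time whether $R$ control parts can satisfy these bounds and the bounds on the control columns.
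\end{lemma}
\myproof
We write an integer program with nonnegative variables. For each type $\tau$, a variable $N_\tau$ counts the rows of that type. The total $R$, the additional bounds and the header give constraints on the $N_\tau$ alone. The rest of the program has four parts.

\emph{Column blocks.} Each track column has a variable $y_{\tau,\lambda}$ for each type $\tau$ and each value $\lambda$ that $\tau$ may write on that track. We require $\sum_\lambda y_{\tau,\lambda}=N_\tau$, and impose the bounds of the column on $\sum_\tau y_{\tau,\lambda}$.

\emph{Flow blocks.} For $\Gap_i(u,v,w)$, a row of type $(\red,u)$ is in phase 1, 2 or 3 at slice $j$ according as $j\le p$, $p<j\le q$ or $q<j$. Build a network with one arc $[j,\phi]$ for each slice $j$ and phase $\phi$. Join the head of $[j,\phi]$ to the tail of $[j+1,\phi']$ whenever $\phi\le\phi'$. Attach a source before the first slice and a sink after the last. We require a flow of value $N_{(\red,u)}$.

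\emph{Links.} The flows on $[j,1]$ and $[j,2]$ must equal the variables $y_{(\red,u),\bot}$ in slice $j$ of the first and second track of $\Gap_i$, respectively. Also, the variable $y_{(\red,*),a}$ in slice $j$ of each $\Mult_i$ track must equal the corresponding variable in slice $j$ of the second track of $\Gap_i$.

\emph{Long equations.} If type $\tau$ must write ``one $\lambda$'' on a track, the sum of $y_{\tau,\lambda}$ over the columns of that track must be $N_\tau$.

Any suitable control parts give an integer solution. Conversely, take an integer solution. A decomposition of each flow into paths supplies the pairs $(p,q)$. A long equation lets us assign one position to each of its $N_\tau$ rows. By the links, we can choose in each slice which ordinary red rows have $a$ in $\zeta_i$, consistently over all tracks. All remaining entries are either forced or can be distributed freely within their column. So the program is exact.

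We claim that deleting the variables $N_\tau$ and the long equations leaves a TU matrix. A column block becomes the incidence matrix of a bipartite graph, and a flow block that of a directed graph, so each block is TU. Moreover, the links form a forest on the blocks. Indeed, there is just one $\Gap_i$ instruction for each $i$. Its flow block is linked once to each column block of its two tracks, and each column block of a $\Mult_i$ track is a leaf attached to a column block of the second track. It therefore suffices to show that joining two TU systems on disjoint variables by one row $y-y'$ gives a TU system. Append the row $y$ to the first system and the row $-y'$ to the second. Both remain TU. Given a set of rows that contains the link, sign its two parts separately, each together with the appended row. By reversing all signs in a part if necessary, we can give both appended rows the sign $+$. Together these signs satisfy Ghouila-Houri's criterion. Sets without the link are immediate, and the claim follows.

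Written with inequalities, the whole program has $O(n)$ variables and constraints, with coefficients in $\{-1,0,1\}$. It differs from a TU matrix by $O(1)$ rows and columns. Laplace expansion along these bounds all subdeterminants by $n^{O(1)}$. We compute a real solution, and reject if there is none. By \cite{CGST}, we may then confine every variable to a known range of $n^{O(1)}$ integers.

We try all values of the $N_\tau$ in their ranges, and for each choice we sweep through the slices. Apart from the long equations, every constraint involves at most two consecutive slices. It is enough to remember the $O(1)$ variables of the current slice and the partial sums of the $O(1)$ long equations. Each of these has $n^{O(1)}$ possible values, so the sweep takes polynomial time.
\myqed

\begin{theorem}\label{thm:easy}
For every test $T$, there is a polynomial time algorithm that correctly decides all instances of $\RG(\A_T)$ whose number of slices is not certified.
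\end{theorem}
\myproof
We try each colour as the \emph{scarce} colour, and each $r<2^kK(n)$ as its number of ordinary rows. By Lemma~\ref{lem:control} and binary search, we find the least number $r'$ of ordinary rows of the other colour for which the control columns can be filled, if there is one. We accept if the data columns can be filled by $r$ and $r'$ ordinary rows of the two colours and $R-r-r'$ unrestricted rows.

This last condition can be tested in polynomial time. Describe each stage by the number of rows that use each pattern. A stage of the scarce colour has $(r+1)^{O(1)}$ descriptions. Once the descriptions of the scarce stages $j-1$ and $j+1$ are fixed, filling slices $j$ and $j+1$ is an integer program with $O(1)$ variables. They are the description of stage $j$, and the number of $1$'s that the unrestricted rows write in each data column of the two slices. Such a program is solvable in polynomial time \cite{Lenstra}. The slices at either end are treated likewise, and depend on at most one scarce stage. So we only need to find a path through the descriptions of successive scarce stages.

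If we accept, we can pair control parts with data parts of the same kind to obtain a solution. Conversely, suppose that $n$ is not certified and the instance is satisfiable. By Lemma~\ref{lem:few}, one of the choices we try agrees with some solution, which has $r''\ge r'$ ordinary rows of the other colour. Regard the data parts of $r''-r'$ of these rows as unrestricted. This shows that the data test succeeds, and we accept.
\myqed

\section{Undecidable and intermediate cases}\label{sec:main}

By Theorems~\ref{thm:hard} and~\ref{thm:easy}, the complexity of $\A_T$ is governed by the set of certified numbers. We now choose this set. Our first choice uses Matiyasevich's theorem that it is undecidable whether an integer polynomial has a zero over $\mathbb N$ \cite{Mat}.

\begin{theorem}\label{thm:undec}
From an integer polynomial $D$ we can compute a DFA $\A$ with just 2 values such that $\RG(\A)$ is NP-complete if $D$ has a zero over $\mathbb N$, and is in P otherwise. Hence, unless $\mathrm{P}=\mathrm{NP}$, the set of DFAs $\A$ with $\RG(\A)\in\mathrm{P}$ is not recursively enumerable.
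\end{theorem}
\myproof
Write $D(z_1,\dots,z_k)^2=F-G$, where $F$ and $G$ have coefficients in $\mathbb N$, and let all $H_i=0$. Then $n$ is certified iff $D$ has a zero in $\{0,\dots,n\}^k$. If $D$ has a zero, all sufficiently large $n$ are certified, and Theorem~\ref{thm:hard} gives a reduction from \textsc{SubsetSum}. Otherwise no $n$ is certified, and Theorem~\ref{thm:easy} decides every instance. We recode $\A_T$ with 2 values as in Section~\ref{sec:construction}. The polynomials with a zero are recursively enumerable but undecidable, so those without one are not recursively enumerable.
\myqed

For intermediate complexity we need long stretches of certified numbers that alternate with long stretches of uncertified ones. In the test above, a single zero certifies all larger $n$. The terms $e(\zeta_i)$ allow us to prevent this, because by (\ref{eq:gap}) they can express that one number is at most exponential in another.

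Let $\exp_0(x)=x$ and $\exp_{\ell+1}(x)=2^{\exp_\ell(x)}$. We use the following known quantitative form of Matiyasevich's theorem.
\begin{quote}
If $X\subseteq\mathbb N$ is decidable in elementary time, then there are an integer polynomial $D(x,\bar y)$ and a constant $\ell$ with the following properties. For $x\notin X$, the equation $D(x,\bar y)=0$ has no solution over $\mathbb N$. For $x\in X$, it has a solution whose entries are at most $\exp_\ell(x)$.
\end{quote}
This is the theorem of Gaifman and Dimitracopoulos \cite{GD} that the Diophantine representation is provable in $I\Delta_0+\exp$, combined with Parikh's bound on witnesses in that theory. Both can be found in \cite{HP}.

\begin{lemma}\label{lem:stretch}
For every computable $g:\mathbb N\to\mathbb N$ there is a test with the following properties. For infinitely many $m$, every $n\in[m,g(m)]$ is certified. For infinitely many $m$, no $n\in[m,g(m)]$ is certified.
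\end{lemma}
\myproof
Fix a machine that, on every input $r$, halts after more than $g(\exp_r(r))$ steps. Let $r_0=1$, and let $r_{j+1}$ be $r_j$ plus the running time on input $r_j$. Let $X$ be the union of the intervals $[r_j,r_{j+1})$ with $j$ even. We can decide whether $x\in X$ in time polynomial in $x$, by simulating the successive computations for $x$ steps in total. Take $D$ and $\ell$ for $X$ as above, and put $\kappa=2(\ell+1)$.

Our test has words $\zeta_0,\dots,\zeta_\ell$ with $z_0,\dots,z_\ell$ letters $a$, and one further word for each entry of $\bar y$, whose number of $a$'s is that entry. Writing $z_{\ell+1}$ for $n$, the test is
\begin{equation}\label{eq:ladder}
(\kappa n+1)\,D(z_0,\bar y)^2+\sum_{i=0}^{\ell}z_{i+1}\bigl(e(\zeta_i)+1\bigr)\ \le\ \kappa n .
\end{equation}
Moving the negative monomials to the right puts it in the form (\ref{eq:test}). Let $f(t)=\kappa2^{t+1}$, and let $f^{\ell+1}$ denote its $(\ell+1)$-fold iterate.

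(a) \emph{If $n$ is certified, then $x\le n\le f^{\ell+1}(x)$ for some $x\in X$.} All terms on the left of (\ref{eq:ladder}) are nonnegative. So a passing tuple has $D(z_0,\bar y)=0$, whence $z_0\in X$, and each term of the sum is at most $\kappa n$. By (\ref{eq:gap}) we have $e(\zeta_i)+1>n/2^{z_i+1}$, and so $z_{i+1}\le f(z_i)$ for all $i$. Take $x=z_0$.

(b) \emph{If $x\in X$ and $\exp_\ell(x)\le n\le\exp_{\ell+1}(x)$, then $n$ is certified.} Choose a solution $\bar y$ with entries at most $n$, and let $z_i=\exp_i(x)\le n$ for $i\le\ell$. Choose $\zeta_i$ with equality in (\ref{eq:gap}). Then $e(\zeta_i)+1\le\lceil(n+1)/2^{z_i}\rceil\le n/2^{z_i}+1$. As $z_{i+1}\le\min(2^{z_i},n)$, each term of the sum is at most $2n$, and the tuple passes.

Now let $j$ be so large that $m=\exp_{r_j}(r_j)$ exceeds both $\exp_\ell(r_j)$ and $f^{\ell+1}(r_j)$. By construction, $g(m)<r_{j+1}$. Suppose that $j$ is even. The intervals in (b) for consecutive $x$ overlap, since $x+1\le2^x$. Those with $r_j\le x<r_{j+1}$ therefore cover $[\exp_\ell(r_j),r_{j+1}-1]$, which contains $[m,g(m)]$. Suppose instead that $j$ is odd and some $n\in[m,g(m)]$ is certified. The number $x$ in (a) lies in $X$ and is smaller than $r_{j+1}$, so it is smaller than $r_j$. Then $n\le f^{\ell+1}(r_j)<m$, a contradiction.
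\myqed

We can now apply delayed diagonalisation \cite{Ladner,Schoening}. An instance with few columns can still be large, because of its binary bounds, and this case needs separate attention.

\begin{theorem}\label{thm:main}
Assume $\mathrm{P}\neq\mathrm{NP}$, and let $B_1,\dots,B_t$ be decidable problems outside P. There is a DFA $\A$ with just 2 values such that $\RG(\A)$ is not in P, and no $B_i$ has a polynomial Turing reduction to $\RG(\A)$. In particular, for some such $\A$ the problem is neither in P nor NP-hard.
\end{theorem}
\myproof
Let $B_0$ be \textsc{SubsetSum}. Let $M_1,M_2,\dots$ be an effective list of all algorithms with a polynomial clock. As $B_i\notin\mathrm{P}$, each $M_j$ gives the wrong answer for $B_i$ on infinitely many inputs. By exhaustive search we can therefore compute a number $d(m)\ge m$ such that, for all $0\le i\le t$ and $j\le m$, the algorithm $M_j$ is wrong for $B_i$ on some input of length in $[m,d(m)]$. Write $m'=2^{2^m}$, and put $g(m)=2^{d(m')}$. Let $T$ be the test of Lemma~\ref{lem:stretch} for $g$. It suffices to prove the claims for $\A_T$, and then recode it with 2 values.

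Suppose that $\RG(\A_T)$ is in P. By Theorem~\ref{thm:hard}, some $M_j$ decides \textsc{SubsetSum} correctly on every $\sigma$ for which $3|\sigma|$ is certified. Choose a large $m\ge j$ such that all of $[m,g(m)]$ is certified. If $m'\le|\sigma|\le d(m')$, then $m\le3|\sigma|\le g(m)$, so $M_j$ is right on $\sigma$. This contradicts the definition of $d(m')$.

Suppose that some $B_i$ reduces to $\RG(\A_T)$. On input $\sigma$, run the reduction and answer a query with $n$ slices as follows. If $n\le\log_2\log_2|\sigma|$, solve the flow program of Section~\ref{sec:construction}, which has $O(n)$ variables, by the algorithm of \cite{Kannan}. Otherwise use the algorithm of Theorem~\ref{thm:easy}. The whole procedure takes polynomial time, so it is some $M_j$. Choose a large $m\ge j$ such that nothing in $[m,g(m)]$ is certified, and let $m'\le|\sigma|\le d(m')$. A query of the second kind has $n>m$. Also $n$ is polynomially bounded in $|\sigma|$, so $n\le g(m)$. Hence $n$ is not certified, every query is answered correctly, and $M_j$ is right on $\sigma$. This again contradicts the definition of $d(m')$.

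For the last statement, let $B_1$ be SAT.
\myqed

Applying the theorem repeatedly, with the problems already constructed as the $B_i$, yields the following.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, the problems $\RG(\A)$ for DFAs $\A$ with just 2 values fall into infinitely many classes under polynomial Turing equivalence.
\end{corollary}

Note that Theorem~\ref{thm:hard} uses only exact counts, while Theorem~\ref{thm:easy} allows arbitrary bounds. All results of this section therefore also hold if instances are restricted to exact counts. By the recoding in Section~\ref{sec:construction}, they hold as well for the covering problem with 2 values, which asks whether $R$ employees can meet a minimum demand in every period.

\section{Conclusions}

For \RG{} with full domains and binary counts, and assuming $\mathrm{P}\neq\mathrm{NP}$, we have shown that fixed automata do not divide into polynomial and NP-hard ones, and that no effective list of tractable cases is complete. This is in contrast to finite constraint languages. The reason is that column counts let many finite-state rows carry out arithmetic together, which no single row can do.

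Our automata are large and unlike practical shift rules, so a classification may still exist for restricted families such as \textsc{Stretch} or \textsc{Sequence}. Our argument also does not extend to arbitrary domains on individual cells, since such domains can forbid the auxiliary rows outright.

\end{document}
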